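\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{definition}{\bf Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lk}{\mathcal{L}}
\newcommand{\Ch}{\mathcal{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{\textbf{Secrecy Limits of Artificial Noise in Collaborative Compressive Detection of Random Signals}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a network of $N$ nodes, each of which reports $M$ compressed measurements of a Gaussian random signal. A fraction $\alpha$ of the nodes add artificial noise so that an eavesdropper cannot tell whether the signal is present. We ask: How many measurements per node can be hidden, if the noise distribution is arbitrary and the eavesdropper uses the optimal test? First, we determine the order of the exponent of the least possible leakage, uniformly in $M$ and in the signal parameters. For a zero-mean signal whose variance is $\tau$ times that of the sensor noise, the number of measurements that can be hidden is of order $1/(\tau\log N)+1/(\tau^2\log^3N)$, for every $\alpha\in(0,1)$. Next, we obtain exact constants when the injecting nodes know the hypothesis. If $\log^{-2}N\ll\tau\ll\log^{-1}N$, the threshold is $M\sim4\artanh^2(\sqrt\alpha)/(\tau\log N)$. If $\alpha\le\sqrt2-1$, the threshold for hiding even one measurement is $\tau\log N=2\log\frac{1}{1-2\alpha}$. The results also give the dependence on the dimension of the smallest variance change detectable under mean-shift contamination.
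\end{abstract}

\section{Introduction}
In collaborative compressive detection (CCD), nodes send low dimensional projections of their observations to a fusion center (FC), which decides whether a signal is present. Kailkhura, Wimalajeewa and Varshney~\cite{kwv} proposed to protect such a network by letting some nodes, known only to the FC, add artificial noise to their reports. They measured secrecy by the deflection coefficient at the eavesdropper (Eve). They found that this coefficient can be made zero at any compression ratio, so that compression plays no role in their perfect secrecy regime. Measurement matrices for this architecture were designed in~\cite{klwv}. Other approaches let nodes falsify data as a function of their own observations~\cite{li}, or rely on a noisy channel to Eve~\cite{guo}.

Zero deflection means that Eve's data have the same mean under both hypotheses. A random signal also changes the variance, and additive noise cannot lower a variance. Moreover, a long report tells Eve something about the variance of the node that sent it. It is therefore natural to ask how long the reports may be before every noise distribution fails. To our knowledge, this question has not been studied.

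The closest results are in robust statistics, where adding arbitrary shifts to a fraction of $N$ Gaussian samples is called mean-shift contamination. For scalar samples, the variance can be estimated with relative error of order $1/\log N$, and no better. This was shown in~\cite{ccnt} for small contamination fractions and in~\cite{kg} for all fractions below $1/2$. The authors in~\cite{kg} also obtained the rate $\log^{-1/2}N$ for the mean. If all shifts are nonnegative, the rate for the mean becomes $\log^{-3/2}N$~\cite{cdrv}. Multivariate mean estimation with a known base distribution was studied in~\cite{dikp,dikl}. These works determine rates up to constants, and they do not treat the variance in more than one dimension.

We borrow two methods from this literature. One is to test with an unbiased estimate of a bounded function of the shift. The other is to build indistinguishable mixtures by matching characteristic functions on an interval~\cite{ccnt,kg}, or by matching moments with the help of Chebyshev polynomials~\cite{cdrv,wy}.

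\subsection{Main Contributions}
Let $\tau$ be the ratio of the signal variance to the noise variance. Our contributions are the following.
\begin{itemize}
\item For a zero-mean signal, we show that the least squared Hellinger distance between Eve's two distributions has exponent of order $(M\tau)^{-1}+(M\tau^2)^{-1/3}$. Equivalently, the smallest variance change detectable under mean-shift contamination in dimension $M$ has order
\[
\frac{1}{M\log N}+\frac{1}{\sqrt{M\log^3N}},
\]
for every contamination fraction in $(0,1)$. The rate in~\cite{ccnt,kg} corresponds to $M=1$.
\item We extend the result to nonzero means and to injecting nodes with unreliable knowledge of the hypothesis.
\item We find the exact exponent for $1\ll M\ll\tau^{-1/2}$, and for $M=1$ with $\alpha\le\sqrt2-1$. The latter sharpens the scalar testing threshold from a rate to a constant. In both ranges, isotropic Gaussian artificial noise misses even the order of the exponent.
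\item We determine the order of the largest secure compression ratio. At that ratio, Eve's error probability tends to $1/2$, while the FC's is at most $\exp(-cN/\log^3N)$.
\end{itemize}

Section~\ref{sec2} describes the model. Section~\ref{sec3} finds the order of the leakage exponent, and Section~\ref{sec4} derives the exact constants. Section~\ref{sec5} applies these results to system design, and Section~\ref{sec6} concludes.

\section{Collaborative Compressive Detection with an Eavesdropper}
\label{sec2}
We write $\gamma_a$ for the law $\mathcal N(0,aI_M)$ and for its density, $\delta_x$ for a point mass, and $\delta=\delta_0$. The uniform law on the sphere of radius $r$ is $U_r$, with $U_0=\delta$. Throughout, $Z\sim\gamma_1$ and $\ee\sim U_1$. For a signed measure $\nu$, $\|\nu\|=|\nu|(\R^M)$ is its norm and $\hat\nu(t)=\int e^{\ii t\cdot x}d\nu(x)$ is its Fourier transform.

\subsection{Observation Model}
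Following~\cite{kwv}, consider equally likely hypotheses under which node $i$ observes
\[
H_0:\ u_i=v_i,\qquad H_1:\ u_i=s_i+v_i,
\]
where $v_i\sim\mathcal N(0,\beta^{-1}I_P)$, $s_i\sim\mathcal N(\mu,\tau\beta^{-1}I_P)$ and $\tau>0$. All these vectors are independent, as in the product likelihood of~\cite{kwv}. Each node computes $\phi u_i$, where $\phi$ is an $M\times P$ matrix of rank $M$. After multiplication by $(\beta^{-1}\phi\phi^T)^{-1/2}$, this vector has law $\gamma_1$ under $H_0$ and $\delta_m*\gamma_{1+\tau}$ under $H_1$, where
\[
d^2:=|m|^2=\beta|\hat P\mu|^2,\qquad \hat P=\phi^T(\phi\phi^T)^{-1}\phi .
\]
We use these coordinates from now on.

\subsection{Noise Injection Model}
Each node is independently a \emph{helper} with probability $\alpha\in(0,1)$. A helper holds a local decision with law $q_j$ under $H_j$. Given the hypothesis, the local decisions are independent of each other and of the compressed observations. Their quality is
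\[
\rho=\tfrac12\|q_1-q_0\|\in(0,1],
\]
and $\rho=1$ means that helpers know the hypothesis.

A \emph{design} is any randomized rule that maps the local decision to a noise vector in $\R^M$. Each helper applies this rule independently and adds the result to its report. In~\cite{kwv}, the local decision has three values, which tell the helper to add a Gaussian vector, subtract it, or do nothing. We place no restriction on the shape or the power of the noise.

Let $W_j$ be the law of a helper's noise under $H_j$, and let $V_j=(1-\alpha)\delta+\alpha W_j$. By data processing, $\|W_1-W_0\|\le2\rho$. If $\rho=1$, every pair of probability measures $V_0,V_1\ge(1-\alpha)\delta$ comes from a design.

\subsection{Binary Hypothesis Testing at the Eavesdropper}
Eve knows the design, but only the FC knows which nodes are helpers. Thus, Eve sees $N$ independent reports with density
\[
p_0=\gamma_1*V_0\quad\text{under }H_0,\qquad p_1=\delta_m*\gamma_{1+\tau}*V_1\quad\text{under }H_1 .
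\]

\begin{definition}
The leakage of a design is $h^2=\int(\sqrt{p_0}-\sqrt{p_1})^2$. Its infimum over all designs is denoted by $\Lk$.
\end{definition}

By the Bhattacharyya bounds, Eve's least error probability satisfies
\begin{equation}\label{pe}
\tfrac12\big(1-\sqrt{Nh^2}\big)\le P_E^{EV}\le\tfrac12e^{-Nh^2/2}.
\end{equation}
Hence $1/\Lk$ is the order of the largest network that can be protected. We also use the standard inequalities
\begin{equation}\label{hel}
\frac{(\E_0g-\E_1g)^2}{2(\E_0g^2+\E_1g^2)}\le h^2\le\int\frac{(p_0-p_1)^2}{p_0+p_1}\le\|p_0-p_1\|,
\end{equation}
where $\E_j$ denotes expectation under $p_j$. The first holds for any real square integrable statistic $g$, by the Cauchy--Schwarz inequality.

Notice that the optimal zero-deflection design of~\cite{kwv} injects noise only along $m$. From the other $M-1$ coordinates alone, Eve attains
\[
P_E^{EV}\le\frac12\left(\frac{2\sqrt{1+\tau}}{2+\tau}\right)^{N(M-1)/2}.
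\]
A small leakage therefore requires a different design.

\section{Performance Analysis of Optimal Noise Injection}
\label{sec3}
Below, $c$ and $C$ are positive constants that depend only on $(\alpha,\rho)$ and may change from line to line. Define
\[
\Lambda_v=\frac1{M\tau}+\frac1{(M\tau^2)^{1/3}} .
\]

\subsection{Test Statistics for the Eavesdropper}
First, we construct statistics that work against every design. The main step is to bound the cost of deconvolving a radial function, with the correct dependence on $M$.

We use the Segal--Bargmann isometry~\cite{bargmann,hall} in the following form. If $g\in L^2(\gamma_1)$ and $f$ is the entire extension of $\gamma_1*g$, then $\E|g(Z)|^2=\E|f(\zeta)|^2$. Here $\zeta=(Z+\ii Z')/\sqrt2$, and $Z'$ is an independent copy of $Z$.

\begin{lemma}\label{dec}
Let $F$ be an even entire function, real on $\R$, with $|F(z)|\le e^{T|\im z|}$. For $z\in\mathbb C^M$ and $a\ge0$, put
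\[
f(z)=F\Big(\sqrt{z_1^2+\dots+z_M^2}\Big),\qquad f_a(z)=\E f(z+\ii\sqrt aZ).
\]
Then $f_a$ is real on $\R^M$, and $\gamma_b*f_a=f_{a-b}$ for $0<b\le a$. For all $w\in\R^M$,
\begin{align}
|f_a(w)|&\le\exp\big(T\sqrt{aM}+aT^2/2\big),\label{sup}\\
\E f_1(w+Z)^2&\le4\exp\big(4T^2+5(MT^4)^{1/3}\big).\label{var}
\end{align}
\end{lemma}
\begin{proof}
The function $f$ is entire because $F$ is even. The map $q\mapsto(\im\sqrt q)^2=(|q|-\re q)/2$ is subadditive on $\mathbb C$. Therefore
\begin{equation}\label{type}
|f(z)|\le e^{T|\im z|}.
\end{equation}
Gaussian concentration gives $\E e^{\lambda|Z|}\le e^{\lambda\sqrt M+\lambda^2/2}$ for $\lambda\ge0$, which proves~\eqref{sup}. The symmetry $Z\to-Z$ shows that $f_a$ is real on $\R^M$. The law of $Z+\ii Z'$ is invariant under multiplication by unit complex numbers, so the mean value property gives $\gamma_b*f_a=f_{a-b}$.

For~\eqref{var}, rotate $w$ to $(|w|,0,\dots,0)$ and let $Q=\sum_{j\ge2}\zeta_j^2$. The isometry and the same subadditivity give
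\[
\E f_1(w+Z)^2=\E|f(w+\zeta)|^2\le\E e^{2T|\im\zeta_1|}\;\E e^{2T|Q|^{1/2}}.
\]
The first factor is at most $2e^{T^2}$. Both $\re Q$ and $\im Q$ have the law of $\sum_{j\ge2}Z_jZ_j'$. Hence, for $0<\lambda\le1/3$, the Cauchy--Schwarz inequality gives
\[
\E e^{\lambda|Q|}\le\E e^{2\lambda|\im Q|}\le2(1-4\lambda^2)^{-(M-1)/2}\le2e^{4M\lambda^2}.
\]
Now use $2T|Q|^{1/2}\le T^2/\lambda+\lambda|Q|$ with $\lambda=\min\{1/3,(T^2/M)^{1/3}\}$.
\end{proof}

\begin{proposition}\label{conv}
For all parameters, $\Lk\ge e^{-C(1+\Lambda_v)}$. If $\alpha(1+\rho)<1$ and $d>0$, then also $\Lk\ge e^{-C(1+d^{-2})}$.
\end{proposition}
\begin{proof}
Let $\epsilon=(1-\alpha)/6$ and $T^2=4/(\epsilon^3M\tau)$. Apply Lemma~\ref{dec} to
\[
F(u)=\left(\frac{\sin(Tu/2)}{Tu/2}\right)^2,
\]
and take $g=f_1$. Since $f\ge0$ on $\R^M$ and $f(0)=1$, we have $\E_0g=\int f\,dV_0\ge1-\alpha$.

For any $x\in\R^M$, bounding the Gaussian density by its maximum gives
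\[
\Pr\big(|x+Z|\le\epsilon\sqrt M\big)\le e^{M/2}\,\E e^{-|x+Z|^2/(2\epsilon^2)}\le(\sqrt e\,\epsilon)^M\le2\epsilon .
\]
Also, $f(w)\le\epsilon$ when $|w|\ge\epsilon\sqrt{M\tau}$. Hence $\gamma_\tau*f\le3\epsilon$ everywhere, and $\E_1g\le(1-\alpha)/2$. Both $p_0$ and $p_1$ are mixtures of translates of $\gamma_1$, so~\eqref{var} bounds $\E_0g^2$ and $\E_1g^2$. The first claim follows from~\eqref{hel}.

For the second claim, let $\Delta=1-\alpha-\alpha\rho>0$, and let $k(u)=(1-\cos u)/(\pi u^2)$ be the Fej\'er density. Fix $K$ with $\int_{-K/2}^{K/2}k\ge1-\Delta/4$, and now put $T=K/d$. If $T\sqrt\tau>\Delta/4$, then $\Lambda_v\le1+2/\tau\le1+Cd^{-2}$, and the first claim suffices.

Otherwise, keep only the coordinate along $m$ and define
\[
S(x)=\int_{T(x-d/2)}^\infty k(u)\,du,\qquad g(x)=\E S(x+\ii Z_1).
\]
On $\R$, the function $S$ is decreasing and $T$-Lipschitz, with values in $[0,1]$. Its entire extension satisfies $|S(z)|\le e^{T|\im z|}$. Thus $g$ is real, $|g|\le2e^{T^2/2}$ and $\gamma_1*g=S$. Using $S(x+d)\le S(x)$ for the helpers, we get
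\[
\E_0g-\E_1g\ge(1-\alpha)\big(S(0)-S(d)\big)+\alpha\int S\,d(W_0-W_1)-T\sqrt\tau\ge\Delta/2,
\]
because the integral is at least $-\rho$. Apply~\eqref{hel} again.
\end{proof}

The statistics above do not depend on the design. By Chebyshev's inequality, their sample means also separate the hypotheses when the contamination is unknown.

\subsection{Construction of the Artificial Noise}
Next, we approximately remove the signal variance by convolving with a \emph{signed} measure close to $\delta$. We then show that the helpers can implement any such measure. We will use
\begin{equation}\label{cosh}
\E\cosh(b|Z|)\le e^{b^2M/2},
\end{equation}
which follows termwise from $\E|Z|^{2j}=2^j(M/2)_j\le M^j(2j-1)!!$. Here $(x)_j=x(x+1)\cdots(x+j-1)$. The Chebyshev polynomial of degree $k$ is denoted by $\Ch_k$.

\begin{lemma}\label{ext}
For every $\eta\in(0,1]$, there is a signed measure $\sigma$ of total mass one such that
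\[
\|\sigma-\delta\|\le\eta,\qquad\|\gamma_{1+\tau}*\sigma-\gamma_1\|\le6\cdot2^{-\eta\Lambda_v/32}.
\]
\end{lemma}
\begin{proof}
Let $k=\lfloor\frac\eta{16}\max\{(M\tau)^{-1},(M\tau^2)^{-1/3}\}\rfloor$, so that $k\ge\eta\Lambda_v/32-1$. It suffices to obtain an error of at most $3\cdot2^{-k}$. If $k=0$, take $\sigma=\delta$. Otherwise, put $R=\frac14\sqrt{k\max(M,k)}$, and note that
\begin{equation}\label{budget}
2k^2M\tau/R=8\min\big\{kM\tau,\ k^{3/2}\sqrt M\,\tau\big\}\le\eta/2 .
\end{equation}
Let $\ell_0,\dots,\ell_k$ be the Lagrange basis for the nodes $r_l=R(1-\cos(l\pi/k))/2$. With $X=\tau|Z|^2$, define
\[
\sigma=\sum_{l=0}^kc_lU_{\sqrt{r_l}},\qquad c_l=\E\,\ell_l(-X).
\]
Then $\sum_lc_lr_l^j=\E(-X)^j$ for $0\le j\le k$. In particular, $\sigma$ has mass one.

For $x\ge0$, the product formula for $\ell_l$ shows that $(-1)^l\ell_l(-x)\ge0$ and $\ell_0(-x)\ge1$. Since $\Ch_k(1-2r_l/R)=(-1)^l$, it follows that
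\[
\sum_l|\ell_l(-x)|=\Ch_k(1+2x/R)\le\cosh\big(2k\sqrt{x/R}\big).
\]
By~\eqref{cosh} and~\eqref{budget}, $\|\sigma-\delta\|=\sum_l|c_l|-1\le e^{\eta/2}-1\le\eta$.

To bound the error, put $a=1+\tau$ and
\[
L_r(x)=\E\exp\big(\sqrt r\,\ee\cdot x/a-r/(2a)\big)=\sum_{j\ge0}r^j\psi_j(x).
\]
This is an entire function of $r$ with values in $L^2(\gamma_a)$. For $r\ge0$, it equals $(\gamma_a*U_{\sqrt r})/\gamma_a$. Gaussian integration gives
\[
\E L_{-X}(x)=a^{M/2}e^{-\tau|x|^2/(2a)}=\frac{\gamma_1(x)}{\gamma_a(x)},\qquad
\int L_rL_{r'}\,d\gamma_a=\sum_{j\ge0}\frac{(rr')^j}{(2a)^{2j}\,j!\,(M/2)_j}.
\]
Thus the norm of $\psi_j$ in $L^2(\gamma_a)$ is $n_j=(2a)^{-j}(j!\,(M/2)_j)^{-1/2}$. The terms with $j\le k$ cancel and $\|\sigma\|\le2$, so
\begin{equation}\label{tail}
\|\gamma_a*\sigma-\gamma_1\|\le\sum_{j>k}\big(2R^j+\E X^j\big)n_j .
\end{equation}

Let $j>k$. The bounds $j!\ge(j/e)^j$ and $(M/2)_j\ge(\max(M,j)/(2e))^j$ give $R^jn_j\le2^{-j}$. The bound $(M/2)_j\le(M/2+j)^j$ gives
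\[
n_j\,\E X^j=\Big(\frac\tau a\Big)^j\sqrt{\frac{(M/2)_j}{j!}}\le\Big(\frac{12\tau R}{k}\Big)^j\le2^{-j},
\]
since~\eqref{budget} implies $\tau R/k\le R^2/(4k^3M)\le1/64$. Hence the sum in~\eqref{tail} is at most $3\cdot2^{-k}$. Its convergence also justifies taking expectations term by term.
\end{proof}

\begin{lemma}\label{real}
Let $\sigma$ be a signed measure of total mass one.
\begin{enumerate}
\item[(a)] If $\|\sigma-\delta\|\le2\alpha\rho$, some design has $V_1=\sigma*V_0$.
\item[(b)] If $\alpha(1+\rho)>1$, there is $\eta=\eta(\alpha,\rho)>0$ such that, whenever $\|\sigma-\delta\|\le\eta$, some design has $V_1=\delta_{-m}*\sigma*V_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose a set of local decisions whose probabilities $b_j$ under $H_j$ satisfy $b_1-b_0=\rho$, and put $a_j=1-b_j$. A helper draws its noise from a law $B$ on this set, and from a law $A$ otherwise. Then $V_j=(1-\alpha)\delta+\alpha(a_jA+b_jB)$.

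(a) The positive and negative parts of $\sigma-\delta$ have equal mass, at most $\alpha\rho$. Adding the same multiple of $\delta$ to both, we can write $\sigma-\delta=\alpha\rho(\pi_1-\pi_0)$ with probability measures $\pi_0,\pi_1$. Let
\[
V=(1-\alpha)\sum_{n\ge0}\alpha^n(a_0\pi_0+b_0\pi_1)^{*n},\qquad A=\pi_0*V,\qquad B=\pi_1*V .
\]
Then $V_0=V$ and $V_1-V_0=\alpha\rho(B-A)=(\sigma-\delta)*V_0$.

(b) With $\sigma'=\delta_{-m}*\sigma$, the required identity is
\[
(1-\alpha)(\sigma'-\delta)+\alpha(a_0\sigma'-a_1\delta)*A-\alpha(b_1\delta-b_0\sigma')*B=0 .
\]
Let $R_A$ and $R_B$ be the convolution inverses of $a_0\sigma'-a_1\delta$ and $b_1\delta-b_0\sigma'$. When $\sigma=\delta$, they equal
\[
R_A^0=\sum_{n\ge0}\frac{a_1^n}{a_0^{n+1}}\,\delta_{(n+1)m}\ge\delta_m,\qquad
R_B^0=\sum_{n\ge0}\frac{b_0^n}{b_1^{n+1}}\,\delta_{-nm}\ge\delta,
\]
and have norm $1/\rho$. For $\eta\le\rho/2$, the Neumann series shows that $R_A$ and $R_B$ exist and that
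\[
\Gamma=\eta\delta+\delta_{-m}*|R_A-R_A^0|+|R_B-R_B^0|+|R_B*\sigma'-R_B^0*\delta_{-m}|
\]
has mass at most $C\eta$. Both inverses have total mass $1/\rho$.

For small $\eta$, choose $t\ge1$ such that $\Xi=t\sum_{n\ge1}\Gamma^{*n}$ has mass $\alpha\rho-(1-\alpha)>0$. Then $\Xi\ge\Gamma*(\delta+\Xi)$. Set
\[
\alpha A=R_A*\big((1-\alpha)\delta+\Xi\big),\qquad\alpha B=R_B*\big((1-\alpha)\sigma'+\Xi\big).
\]
The measures $A$ and $B$ satisfy the identity and have mass one. They are nonnegative, because both $\alpha\,\delta_{-m}*A$ and $\alpha B$ are at least $\Xi-\Gamma*(\delta+\Xi)$.
\end{proof}

The next lemma handles the mean. Its constant does not depend on $M$, which will matter in Section~\ref{sec4}.

\begin{lemma}\label{gap}
Let $T\ge1$, and let $\nu$ be a finite signed measure on $\R^M$ with $\hat\nu(t)=0$ for $|t|\le T$. If $M\ge2$, assume that $\nu$ is rotation invariant. Then, for some probability measure $\Pi$ and an absolute constant $C_0$,
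\[
|\gamma_1*\nu|\le C_0\|\nu\|\,Te^{-T^2/2}\,\gamma_1*\Pi\quad\text{pointwise}.
\]
\end{lemma}
\begin{proof}
Assume $\nu\ne0$, and first let $M=1$. Define $K$ by $\hat K(t)=\min\{e^{-t^2/2},e^{-T^2/2}\}$, so that $\gamma_1*\nu=K*\nu$. The integral of $\hat K$ and the total variation of $\hat K'$ are each at most $4Te^{-T^2/2}$. Hence $|K|\le4Te^{-T^2/2}\mathcal C$, where $\mathcal C(x)=1/(\pi(1+x^2))$ is the Cauchy density. Since $\mathcal C/(\gamma_1*\mathcal C)$ is bounded, we can take $\Pi=\mathcal C*|\nu|/\|\nu\|$.

For $M\ge2$, the measure $\nu$ is the image of $\nu_1\otimes U_1$ under $(u,\ee)\mapsto u\ee$, where $\nu_1$ is an even measure on $\R$ with $\|\nu_1\|=\|\nu\|$. For $|t|=r>0$, $\hat\nu(t)$ is a positive multiple of
\[
\int_0^r\hat\nu_1(x)(r^2-x^2)^{(M-3)/2}\,dx .
\]
In the variable $r^2$, this is an Abel fractional integral of order $(M-1)/2$, which is injective. Hence $\hat\nu_1=0$ on $[-T,T]$. For each fixed $\ee$, factor $\gamma_1$ along $\ee$ and its orthogonal complement, and apply the scalar bound to $\nu_1$. Averaging over $\ee$ completes the proof.
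\end{proof}

\subsection{The Order of the Leakage Exponent}
With the convention $d^{-2}=\infty$ for $d=0$, define
\[
\Lambda=\begin{cases}\min\{\Lambda_v,\,d^{-2}\},&\alpha(1+\rho)<1,\\ \Lambda_v,&\alpha(1+\rho)\ge1.\end{cases}
\]

\begin{theorem}\label{order}
Suppose that $\alpha(1+\rho)\ne1$ or $d=0$. Then, for all $M\ge1$ and $\tau>0$,
\[
e^{-C(1+\Lambda)}\le\Lk\le Ce^{-c\Lambda},
\]
where $c$ and $C$ depend only on $(\alpha,\rho)$.
\end{theorem}
\begin{proof}
The lower bound is Proposition~\ref{conv}. For the upper bound, let $\sigma_v$ be the measure of Lemma~\ref{ext}, with $\eta=\eta(\alpha,\rho)$ small. If $d=0$ or $\alpha(1+\rho)>1$, Lemma~\ref{real} gives a design with $p_1-p_0=(\gamma_{1+\tau}*\sigma_v-\gamma_1)*V_0$. The claim then follows from~\eqref{hel}.

In the remaining case, take $\eta=\alpha\rho/2$. Fix a real Schwartz function $J$ on $\R$ with $\hat J=1$ on $[-1,1]$. Let $T=\eta/(d\|J'\|_1)$ and $J_T(x)=TJ(Tx)$. On the line spanned by $m$, define
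\[
\sigma_m=\delta+(\delta_{-m}-\delta)*J_T,\qquad\nu=\delta_m*\sigma_m-\delta=(\delta_m-\delta)*(\delta-J_T).
\]
Then $\|\sigma_m-\delta\|\le\eta$, $\|\nu\|\le3$, and $\hat\nu=0$ on $[-T,T]$. The scalar case of Lemma~\ref{gap} gives $\|\gamma_1*\nu\|\le Ce^{-c/d^2}$; for $T<1$ this bound is trivial.

Since $\|\sigma_m*\sigma_v-\delta\|\le3\eta$, Lemma~\ref{real}(a) gives a design with
\[
p_1-p_0=\big[\gamma_1*\nu*\gamma_\tau*\sigma_v+(\gamma_{1+\tau}*\sigma_v-\gamma_1)\big]*V_0 .
\]
Its leakage is at most $Ce^{-c/d^2}+Ce^{-c\Lambda_v}$.
\end{proof}

Theorem~\ref{order} shows that the mean and the variance behave differently. Once $\alpha>1/(1+\rho)$, a mean of any size can be hidden without changing the order of the exponent. No fraction $\alpha<1$ hides the variance exactly.

The two terms of $\Lambda_v$ cross at $M=\tau^{-1/2}$. The second term has a simple interpretation, which the proof does not use. For large $M$, the standardized energy of a report is nearly Gaussian. The signal shifts it by about $\tau\sqrt{M/2}$, and helpers can shift it only upward. This resembles the one-sided model of~\cite{cdrv}.

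\subsection{Is Gaussian Noise Enough?}
For $M\ge2$, the noise of~\cite{kwv} is a mixture of centered Gaussians in every direction orthogonal to $m$. We show that this limits its performance, even if its power is randomized. The test adapts the Chebyshev statistic of~\cite{cdrv}.

\begin{proposition}\label{gauss}
Let $\tau\le1$. Suppose that, in some direction orthogonal to $m$, both $W_0$ and $W_1$ project to mixtures of centered Gaussians, with variance zero allowed. Then $h^2\ge e^{-C/\sqrt\tau}$.
\end{proposition}
\begin{proof}
In this direction, a report $y$ has conditional law $\mathcal N(0,1+u)$ given a random $u\ge0$. Under $H_0$, $u=0$ with probability at least $1-\alpha$. Under $H_1$, $u\ge\tau$. Let $k=\lceil((1-\alpha)\tau)^{-1/2}\rceil$ and
\[
p(x)=\frac{\Ch_k(2e^\tau x-1)^2}{\Ch_k(2e^\tau-1)^2}=\sum_{j=0}^{2k}a_jx^j,\qquad g(y)=\sum_{j=0}^{2k}a_je^j\cos\big(\sqrt{2j}\,y\big).
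\]
Then $\E[g\mid u]=p(e^{-u})$, and the Chebyshev recurrence gives $|g|\le C^k$. We have $p\ge0$ and $p(1)=1$, while $p\le(1+2k^2\tau)^{-2}\le(1-\alpha)/2$ on $[0,e^{-\tau}]$. Hence $\E_0g-\E_1g\ge(1-\alpha)/2$, and~\eqref{hel} applies.
\end{proof}

For $d=0$ and $M\ll\tau^{-1/2}$, the optimal exponent has order $1/(M\tau)\gg\tau^{-1/2}$. Such designs are therefore suboptimal in order.

\section{Exact Leakage Exponents}
\label{sec4}
In this section, the signal has zero mean and the helpers know the hypothesis, so $d=0$ and $\rho=1$. The bound $h^2\le\|p_0-p_1\|$ would lose a factor of two in the exponent. We recover this factor by assigning a few helpers to cover the region where $p_0$ and $p_1$ differ.

\begin{lemma}\label{pad}
Let $\alpha'<\alpha$, $T\ge1$ and $M\tau\le1$. Let $V_0',V_1'\ge(1-\alpha')\delta$ be rotation invariant probability measures with
\begin{equation}\label{match}
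\hat V_0'(t)=e^{-\tau|t|^2/2}\,\hat V_1'(t)\qquad\text{for }|t|\le T .
\end{equation}
Then $\Lk\le8C_0^2\,T^2e^{-T^2}/(\alpha-\alpha')$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{gap} to $\nu=V_0'-\gamma_\tau*V_1'$ to obtain $\Pi$. With $\epsilon=\alpha-\alpha'$, set
\[
V_0=(1-\epsilon)V_0'+\epsilon\,\gamma_\tau*\Pi,\qquad V_1=(1-\epsilon)V_1'+\epsilon\,\Pi .
\]
Both measures dominate $(1-\alpha)\delta$. We have $|p_0-p_1|\le2C_0Te^{-T^2/2}\gamma_1*\Pi$ and
\[
p_1\ge\epsilon\,\gamma_{1+\tau}*\Pi\ge\epsilon(1+\tau)^{-M/2}\gamma_1*\Pi\ge\tfrac\epsilon2\,\gamma_1*\Pi .
\]
The middle inequality in~\eqref{hel} gives the result.
\end{proof}

\subsection{Many Measurements per Node}
\begin{theorem}\label{many}
Fix $\alpha\in(0,1)$. If $M\to\infty$ and $M^2\tau\to0$, then
\[
M\tau\log\frac1\Lk\longrightarrow4\artanh^2\sqrt\alpha .
\]
\end{theorem}
\begin{proof}
Fix $\theta>0$ and let $T=\theta/\sqrt{M\tau}$. Then $T\to\infty$ and $M=o(T^2)$.

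First, suppose that $\tanh^2(\theta/2)<\alpha$. We use a Fourier series of the kind behind the classical interpolation formulas for band-limited functions~\cite{boas}. For $y>0$ and $|x|\le T$,
\[
\cosh(yx)=\sum_{n\in\mathbb Z}(-1)^nb_n(y)\cos\frac{n\pi x}T,\qquad b_n(y)=\frac{Ty\sinh(Ty)}{T^2y^2+n^2\pi^2}.
\]
Here $b_n(y)>0$ and $b_0(y)\ge1$. Taking $x=0$ and $x=T$ shows that the $b_n(y)$ sum to $\cosh^2(Ty/2)$ over even $n$, and to $\sinh^2(Ty/2)$ over odd $n$.

Let $Y=\sqrt\tau|Z|$, and define
\[
\sigma_+=\sum_{n\text{ even}}\E b_n(Y)\,U_{|n|\pi/T},\qquad\sigma_-=\sum_{n\text{ odd}}\E b_n(Y)\,U_{|n|\pi/T}.
\]
Their masses are $D=\E\cosh^2(TY/2)$ and $D-1$, and $\sigma_+\ge\delta$. If $\ee$ is independent of $Y$, then $Y\ee\sim\gamma_\tau$. Hence, for $|t|\le T$,
\[
\hat\sigma_+(t)-\hat\sigma_-(t)=\E\cosh(Y\ee\cdot t)=e^{\tau|t|^2/2}.
\]
The probability measures
\begin{equation}\label{shell}
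V_1'=\sigma_+/D,\qquad V_0'=(\delta+\gamma_\tau*\sigma_-)/D
\end{equation}
therefore satisfy~\eqref{match}, and both dominate $\delta/D$.

Now $TY=\theta|Z|/\sqrt M\to\theta$ in probability, and~\eqref{cosh} gives uniform integrability. Thus $1-1/D\to\tanh^2(\theta/2)<\alpha$. Lemma~\ref{pad}, with a fixed $\alpha'$ strictly between these two numbers, gives $\liminf M\tau\log(1/\Lk)\ge\theta^2$.

Next, suppose that $\tanh^2(\theta/2)>\alpha$, or equivalently $(1-\alpha)\cosh^2(\theta/2)>1$. Apply Lemma~\ref{dec} to $F(u)=\cos^2(Tu/2)$, and take $g=f_{1+\tau}$. For every design,
\[
\E_1g=\int f\,dV_1\le1,\qquad\E_0g=\int f_\tau\,dV_0 .
\]
Let $\Phi(a,b)=\cos^2(\frac12\sqrt{a^2+b^2})$ and $\chi=(Z_2^2+\dots+Z_M^2)^{1/2}$. By rotation invariance,
\[
f_\tau(w)=\E\,\Phi\big(T|w|+\ii\theta Z_1/\sqrt M,\ \ii\theta\chi/\sqrt M\big).
\]
As in~\eqref{type}, $|\Phi(a,b)|\le e^{|\im a|+|\im b|}$. By Cauchy's estimate, both partial derivatives are bounded by $e^{1+|\im a|+|\im b|}$. The variables $Z_1/\sqrt M$ and $\chi/\sqrt M-1$ tend to zero in $L^2$, and each of their exponential moments is bounded in $M$. Therefore
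\[
\sup_w\big|f_\tau(w)-\Phi(T|w|,\ii\theta)\big|\to0 .
\]

For real $a$, the number $\sqrt{a^2-\theta^2}$ is real or purely imaginary, so $\Phi(a,\ii\theta)\ge0$. Also, $\Phi(0,\ii\theta)=\cosh^2(\theta/2)$. Hence, uniformly over designs,
\[
\E_0g-\E_1g\ge(1-\alpha)\cosh^2(\theta/2)-1-o(1).
\]
By~\eqref{sup}, $g^2\le e^{(1+o(1))T^2}$. Now~\eqref{hel} gives $\limsup M\tau\log(1/\Lk)\le\theta^2$. Letting $\theta$ approach $2\artanh\sqrt\alpha$ from each side completes the proof.
\end{proof}

The design in~\eqref{shell} is easy to describe. A helper picks a uniformly random direction. Under $H_1$, it moves its report in that direction by an even multiple of $\pi/T$. Under $H_0$, it moves the report by an odd multiple and adds a synthetic copy of the signal.

\subsection{One Measurement per Node}
Eve can always discard coordinates, so the case $M=1$ decides whether secrecy is possible at all.

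\begin{theorem}\label{one}
Let $M=1$ and fix $0<\alpha\le\sqrt2-1$. As $\tau\to0$,
\[
\tau\log\frac1\Lk\longrightarrow2\log\frac1{1-2\alpha}.
\]
\end{theorem}
\begin{proof}
Let $G(t)=e^{-\tau t^2/2}$. The characteristic function statistic $g(y)=\cos(Ty)$, as in~\cite{ccnt,kg}, satisfies
\[
\E_0g-\E_1g\ge e^{-T^2/2}\big(1-2\alpha-G(T)\big).
\]
Fix $\tau T^2$ at any value above $2\log\frac1{1-2\alpha}$. Then~\eqref{hel} bounds $\limsup\tau\log(1/\Lk)$ by that value.

For the other direction, fix $0<\alpha'<\alpha$ and define $T$ by $G(T)=1-2\alpha'$. On $[0,T]$, put
\[
A(t)=\frac{2(1-\alpha')}{G(t)+G(T-t)},\qquad B(t)=(1-\alpha')\tanh\frac{\tau T(T-2t)}4 .
\]
Then $GA=1-\alpha'+B$, $A(0)=1$, $B(0)=\alpha'$ and $A\ge1-\alpha'$. Both functions have absolutely convergent expansions in $\cos(\lambda t)$, where $\lambda=n\pi/T$ and $n\ge0$. We claim that all the coefficients are nonnegative.

The function $A$ is symmetric about $T/2$, so its odd coefficients vanish. Its constant term is at least $1-\alpha'$. With $x=t-T/2$, it is proportional to $e^{\tau x^2/2}/\cosh(\tau Tx/2)$. Hence $(\log A)''\ge\tau(1-\tau T^2/4)>0$, because $\tau T^2<2\log(3+2\sqrt2)<4$. Thus $A$ is convex, and for even $n\ge2$,
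\[
\lambda^2\int_0^TA\cos(\lambda t)\,dt=\int_0^TA''\,(1-\cos(\lambda t))\,dt\ge0 .
\]

The function $B$ is antisymmetric about $T/2$, so its even coefficients vanish. It is decreasing and concave on $[0,T/2]$. For odd $n$,
\[
\frac{\lambda^2}2\int_0^TB\cos(\lambda t)\,dt=-B'(0)-\int_0^{T/2}B''\cos(\lambda t)\,dt\ge2|B'(0)|-|B'(T/2)| .
\]
This is nonnegative, since $|B'(0)|/|B'(T/2)|=1-(\alpha'/(1-\alpha'))^2\ge1/2$. The claim follows.

Split the $n$th coefficient of each expansion equally between the points $\pm n\pi/T$. This gives even probability measures $V_0',V_1'\ge(1-\alpha')\delta$ with $\hat V_1'=A$ and $\hat V_0'=1-\alpha'+B$ on $[0,T]$. They satisfy~\eqref{match}. Apply Lemma~\ref{pad}, and let $\alpha'\uparrow\alpha$.
\end{proof}

\section{System Design with Error Probability Guarantees}
\label{sec5}
We return to general $\mu$ and $\rho$, and ask how large the compression ratio $M/P$ may be. Let $\omega=\beta|\mu|^2/P$. We assume that
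\begin{equation}\label{embed}
M\omega/2\le d^2\le2M\omega,
\end{equation}
which follows from the $\epsilon$-stable embedding condition of~\cite{kwv} with $\epsilon\le1/2$. Define
\[
M_v=\frac1{\tau\log N}+\frac1{\tau^2\log^3N},\qquad
M^*=\begin{cases}\min\{M_v,\ (\omega\log N)^{-1}\},&\alpha(1+\rho)<1,\\ M_v,&\alpha(1+\rho)\ge1.\end{cases}
\]

\subsection{The Largest Secure Compression Ratio}
\begin{theorem}\label{design}
Assume~\eqref{embed}, and suppose that $\alpha(1+\rho)\ne1$ or $\mu=0$. There are positive constants $c_1,c_2,C_1,N_0$, depending only on $(\alpha,\rho)$, such that the following hold for $N\ge N_0$.
\begin{enumerate}
\item[(a)] If $M\le c_1M^*$, some design has $P_E^{EV}\ge\frac12-\frac1N$.
\item[(b)] If $M\ge C_1M^*$, every design has $P_E^{EV}\le e^{-\sqrt N}$.
\item[(c)] If $M\ge c_1M^*/2$, then under every design the FC can attain an error probability of at most $\exp(-c_2N/\log^3N)$.
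\end{enumerate}
\end{theorem}
\begin{proof}
If $M\le c_1M_v$ with $c_1\le1/2$, then $M$ is at most $2c_1$ times one of the two terms of $M_v$. Hence $\Lambda_v\ge(2c_1)^{-1/3}\log N$. If $M\le c_1/(\omega\log N)$, then $d^{-2}\ge(2c_1)^{-1}\log N$. For small $c_1$, Theorem~\ref{order} therefore gives a design with $h^2\le N^{-3}$, and (a) follows from~\eqref{pe}.

If $M\ge C_1M^*$ with $C_1\ge1$, the same substitutions give $\Lambda\le2C_1^{-1/3}\log N$. For large $C_1$ and $N$, Theorem~\ref{order} yields $\Lk\ge2N^{-1/2}$, and (b) follows from~\eqref{pe}.

For (c), let the FC ignore the helpers. The Bhattacharyya coefficient of an unmodified report is
\[
b=\left(\frac{2\sqrt{1+\tau}}{2+\tau}\right)^{M/2}\exp\left(-\frac{d^2}{4(2+\tau)}\right)\le1-c\min\{1,M\tau^2+d^2\}.
\]
The FC's error probability is at most $\frac12(\alpha+(1-\alpha)b)^N$. Finally, $M\ge c_1M^*/2$ implies $M\tau^2+d^2\ge c_1/(4\log^3N)$.
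\end{proof}

Thus, compression does help when secrecy is measured by Eve's error probability. If $c_1M^*\ge1$ and $P\ge C_1M^*$, no design protects the uncompressed network. The choice $M=\lfloor c_1M^*\rfloor$, on the other hand, makes the network both secret and reliable.

\subsection{Sharp Thresholds}
\begin{corollary}
Let $\mu=0$, $\rho=1$ and $N\to\infty$, with $\alpha$ fixed.
\begin{enumerate}
\item[(a)] Suppose that $\tau\log N\to0$, $\tau\log^2N\to\infty$ and $M\tau\log N\to\kappa\in(0,\infty)$. If $\kappa<4\artanh^2\sqrt\alpha$, suitable designs give $P_E^{EV}\to1/2$. If $\kappa>4\artanh^2\sqrt\alpha$, then $P_E^{EV}\to0$ for all designs.
\item[(b)] Suppose that $\alpha\le\sqrt2-1$ and $\tau\log N\to\kappa\in(0,\infty)$. If $\kappa<2\log\frac1{1-2\alpha}$, suitable designs with $M=1$ give $P_E^{EV}\to1/2$. If $\kappa>2\log\frac1{1-2\alpha}$, then $P_E^{EV}\to0$ for all $M\ge1$ and all designs.
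\end{enumerate}
\end{corollary}
\begin{proof}
In (a), the assumptions imply $M\to\infty$ and $M^2\tau\to0$, so Theorem~\ref{many} applies. In (b), apply Theorem~\ref{one} to a single coordinate. In each case $\Lk=N^{-\kappa^*/\kappa+o(1)}$, where $\kappa^*$ is the stated threshold. Now use~\eqref{pe}.
\end{proof}

\section{Conclusion and Future Work}
\label{sec6}
We determined the order of the number of compressed measurements of a random signal that additive artificial noise can hide. The answer has two regimes, which meet when a node reports about $\log N$ measurements. In the lower regime, for zero-mean signals and helpers that know the hypothesis, we found exact thresholds and explicit noise distributions that attain them.

Several questions remain open. We have not found the exact exponent for fixed $M\ge2$, for $M$ of order $\tau^{-1/2}$ or larger, for $M=1$ with $\alpha>\sqrt2-1$, or when $\rho<1$ or $d>0$. The boundary case $\alpha(1+\rho)=1$ with $d>0$ is not covered by Theorem~\ref{order}. We also do not claim that the FC's error exponent in Theorem~\ref{design} is optimal. Finally, our converse uses the conditional independence of the noise and the report to which it is added. It does not apply to helpers that replace or transform their data.

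\end{document}
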